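# On the Worst-Case Loss of Inner Regions for Interference Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu introduced a single-letter inner region that contains the Han–Kobayashi and Jiang–Xin–Garg regions and extends to any number of terminals. We study the largest $\rho$ such that, for every discrete memoryless channel, this region contains the capacity region scaled by $\rho$. For the $K$-user interference channel we show that $\rho=1/K$, which time sharing already guarantees. For the two-user problem with nine messages, we determine $\rho$ for 509 of the 511 nonempty message sets; the values are $1/2$, $2/3$, $3/4$, and $1$. The other two sets share a fifth value, which we only locate between $0.6$ and $0.65$. The extremal channels have growing alphabets, and the factor $K$ is obtained with highly unequal rates.

## I. Introduction

The standard inner region for the interference channel is due to Han and Kobayashi [2]. Jiang, Xin, and Garg [3] extended it to a channel with a common message. Muramatsu [1] placed both inside one region for a *super-problem* with nine messages, one for each choice of encoders and decoders. Messages of rate zero act as auxiliary random variables, and the coding theorem allows any number of terminals. The multi-letter version of this region is the capacity region [4]. We ask how much the single-letter version can lose.

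Some loss is known to occur. Nair, Xia, and Yazdanpanah [5] found channels on which two-letter coding beats the Han–Kobayashi region. The gains in weighted sum rate that they report are below 2%. Huang, Liu, and Liu [6] recently showed that Marton's region [7] is suboptimal, with a certified gain of order $10^{-6}$ nats. With three or more users, interference alignment gives $K/2$ degrees of freedom in time-varying Gaussian channels [8], and coset codes beat unstructured codes in some discrete channels [9]. These results do not identify the worst case.

This paper makes the following contributions.

- For $K$ users, the region of [1] can be improved by a factor arbitrarily close to $K$, and by no larger factor. In our example all users can simultaneously approach their individual capacities, while the region is essentially the time-sharing simplex. The proof is in Section VI.
- For two decoders, we find the exact worst-case factor for every message set outside one explicit family. Only two members of that family occur in the nine-message problem. The proof is in Section VII.
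- The upper bounds hold for auxiliary alphabets of any finite size. They follow from one inequality for information densities, Lemma 2 in Section V.

Several ingredients are classical. Lemma 1 is a form of privacy amplification by universal hashing [10], [11]. The function in Lemma 2 is chosen at random, as in the existence proof for two-source extractors [12]. Input repetition already appears in the example of [5], and our use of a modulo-two sum follows [13]. The lower bounds use standard converse arguments [14], [15] and randomized time division [15], [16]. The cases with $\rho=1$ are essentially known capacity theorems [14], [17], [18].

## II. Definitions and Notations

All alphabets are finite, all channels are stationary and memoryless, and logarithms have base 2. Let $\mathcal I$ be the set of encoders, where $|\mathcal I|\ge2$, and let $\mathcal J$ be the set of decoders. The channel has input $X\equiv(X_i)_{i\in\mathcal I}$ and outputs $(Y_j)_{j\in\mathcal J}$.

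A message index is a pair $s=(i,D)$ with an *owner* $i\in\{0\}\cup\mathcal I$ and a nonempty *destination* $D\subset\mathcal J$. The message is known to all encoders if $i=0$, and only to Encoder $i$ otherwise. It must be reproduced by every decoder in $D$.

Let $\mathcal S$ be the set of all indexes, $\mathcal S_i$ the set of those with owner $i$, and $\mathcal D_j$ the set of those whose destination contains $j$. When $\mathcal J=\{1,2\}$, we follow [1] and write $ij$ for $(i,\{j\})$, $i0$ for $(i,\{1,2\})$, and $j'$ for $3-j$.

For $\mathcal P\subset\mathcal S$, let $Z_{\mathcal P}\equiv(Z_s)_{s\in\mathcal P}$ and $R(\mathcal P)\equiv\sum_{s\in\mathcal P}R_s$. The capacity region $\mathcal C$ is the closure of the set of vectors $(R_s)_{s\in\mathcal S}$ achievable with independent uniform messages and vanishing average error probability.

For random variables with distribution $\mu$, define
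$$
h(T|U)\equiv\log\frac1{\mu(T|U)},\qquad h_k(T|U)\equiv\min\{k,h(T|U)\},\qquad H_k(T|U)\equiv E[h_k(T|U)],
$$
and $\iota(U;V|W)\equiv h(U|W)-h(U|V,W)$. Note that $H_k/k$ is nonincreasing in $k$.

Our channels depend on an integer $n\to\infty$. Constants in $O(\cdot)$ depend neither on $n$ nor on the distribution of the inputs and auxiliary variables. For real random variables, we write $\xi\lesssim\eta$ if
$$E[\max\{\xi-\eta,0\}]=O(\log n).$$
This relation is transitive, and it is preserved by finite sums, minima, and maxima. By Jensen's inequality, it holds whenever $E[2^{\xi-\eta}]\le n^{O(1)}$.

For every function $f$ we have
$$h_k(f(T,U)|U)\le h_k(T|U).\tag{1}$$
Since $E[2^{-\iota(U;V|W)}]\le1$, we also have
$$0\lesssim\iota(U;V|W),\qquad h_k(U|V,W)\lesssim h_k(U|W).\tag{2}$$

## III. Muramatsu Region

Consider random variables $(Z_{\mathcal S},X)$ such that the pairs $(Z_{\mathcal S_i},X_i)$, $i\in\mathcal I$, are conditionally independent given $Z_{\mathcal S_0}$. The outputs are generated from $X$ by the channel. Let $\mathcal R$ be the convex closure of the set of all $R\ge0$ for which there are such variables and a vector $r\ge0$ satisfying
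$$R(\mathcal P)+r(\mathcal P)\le H(Z_{\mathcal P})\qquad(\mathcal P\subset\mathcal S_0),\tag{3}$$
$$R(\mathcal P)+r(\mathcal P)\le H(Z_{\mathcal P}|Z_{\mathcal S_0})\qquad(i\in\mathcal I,\ \mathcal P\subset\mathcal S_i),\tag{4}$$
$$r(\mathcal P)\ge H(Z_{\mathcal P}|Y_j,Z_{\mathcal D_j\setminus\mathcal P})\qquad(j\in\mathcal J,\ \mathcal P\subset\mathcal D_j).\tag{5}$$

For two encoders and two decoders, $\mathcal R$ is the region $\overline{\mathcal R}_{\mathrm{CRNG}}$ of [1]. Its sections, obtained by setting unused rates to zero, contain the Han–Kobayashi region, the Jiang–Xin–Garg region, and the five-message region $\mathcal R_{\mathrm{CRNG}}$ [1, Theorem 6].

The inclusion $\mathcal R\subset\mathcal C$ is given by [1, Theorems 5 and 7]. Our proofs do not use it.

## IV. Guaranteed Fraction of the Capacity Region

**Definition 1.** For a nonempty message set $\mathcal A\subset\mathcal S$, let $\rho(\mathcal A)$ be the largest $\rho\in[0,1]$ such that $\rho R\in\mathcal R$ for every channel and every $R\in\mathcal C$ that vanishes outside $\mathcal A$.

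All auxiliary variables remain available, including those with indexes outside $\mathcal A$. Thus $1/\rho(\mathcal A)$ is the supremum of the factors by which any code can improve on the region.

**Definition 2.** Indexes $s_1,\dots,s_L$ form a *staircase* if $L$ of the encoders and $L$ of the decoders can be numbered $1,\dots,L$ so that

- $s_l\in\mathcal S_l$ for $l<L$, and $s_L\in\mathcal S_0\cup\mathcal S_L$;
- $s_l\in\mathcal D_l\setminus(\mathcal D_1\cup\dots\cup\mathcal D_{l-1})$ for all $l$.

**Theorem 1.**

1. If there are $m$ distinct nonempty sets among $\mathcal A\cap\mathcal D_j$, $j\in\mathcal J$, then $\rho(\mathcal A)\ge1/m$.
2. If $\mathcal A$ contains a staircase $s_1,\dots,s_L$ with $L\ge2$, then $\rho(\mathcal A)\le1/L$. More precisely, for every $\varepsilon\in(0,1)$ there are a channel and numbers $k_1,\dots,k_L>0$ such that the rates $R_{s_l}=(1-\varepsilon)k_l$ are simultaneously achievable, whereas
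$$\sum_{l=1}^L\frac{R_{s_l}}{k_l}\le1+\varepsilon\quad\text{for all }R\in\mathcal R.\tag{6}$$

**Corollary 2.** Let $\mathcal I=\mathcal J=\{1,\dots,K\}$. Then $\rho(\mathcal A)=1/K$ whenever $\mathcal A$ contains the interference channel messages $(l,\{l\})$, $1\le l\le K$. Moreover, $\rho(\mathcal A)=1/K$ for all but a fraction at most $K2^{-K}$ of the subsets of $\mathcal S$.

In particular, each of the three smaller regions mentioned in Section III can be improved by a factor arbitrarily close to 2.

**Theorem 3.** Let $\mathcal J=\{1,2\}$ and $\mathcal A'\equiv\mathcal A\setminus\{00\}$. At least one of the following cases applies.

1. Two elements of $\mathcal A'$ differ in both owner and destination. Then $\rho(\mathcal A)=1/2$.
2. All elements of $\mathcal A'$ have the same owner $i$. Then $\rho(\mathcal A)=3/4$ if $i1,i2\in\mathcal A$, and $\rho(\mathcal A)=1$ otherwise.
3. All elements of $\mathcal A$ have the same destination. Then $\rho(\mathcal A)=1$.
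4. We have $00\in\mathcal A$, and $\mathcal A'$ consists of $q\ge2$ elements with the same destination $\{j\}$. If $q=2$ or $0j\notin\mathcal A$, then
$$\rho(\mathcal A)=\frac q{2q-1}.$$
Otherwise,
$$\frac q{2q-1}\le\rho(\mathcal A)\le\frac{6+\sqrt2}{10+\sqrt2}=0.6495\ldots$$

**Corollary 4.** The 511 nonempty message sets of the nine-message problem are classified as follows, where $j\in\{1,2\}$.

| Message set $\mathcal A$ | Number of sets | $\rho(\mathcal A)$ |
|---|---|---|
| Two elements other than $00$ differ in both digits | 458 | $1/2$ |
| $\{00,0j,1j,2j\}$ | 2 | between $3/5$ and $\frac{6+\sqrt2}{10+\sqrt2}$ |
| $00$ together with two of $0j,1j,2j$ | 6 | $2/3$ |
| $\{i1,i2\}\subset\mathcal A\subset\{00,i0,i1,i2\}$ for some $i\in\{0,1,2\}$ | 10 | $3/4$ |
| All other sets | 35 | $1$ |

The first row includes the interference channel with or without a common message, the X channel $\{11,12,21,22\}$, and the cognitive interference channel $\{01,22\}$.

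## V. Basic Lemmas

### A. Sketches

The *$k$-bit sketch* of a binary vector $T$ is $[T]_k\equiv(\Gamma,\Gamma T)$, where $\Gamma$ is a uniformly random binary matrix with $k$ rows. Arithmetic is modulo 2. Our channels draw a fresh independent matrix for every sketch at every channel use, and the encoders do not know it.

The following lemma is proved in Appendix A.

**Lemma 1.** Let $C$ be a $k$-bit vector, and let $\Gamma$ be independent of $(T,C,U,V)$. Then
$$\bigl|I(T;[T]_k|V)-H_k(T|V)\bigr|\le1,\tag{7}$$
$$I(U;[T]_k|V)\le H_k(T|V)-H_k(T|U,V)+2,\tag{8}$$
$$I(U;\Gamma,\Gamma T+C)\le k-H_k(T|U)+1.\tag{9}$$

### B. Construction of the Interference Function

**Lemma 2.** Let $a,b,k$ be positive integers and $d\equiv a+b+k$. There is a function $F:\{0,1\}^a\times\{0,1\}^b\to\{0,1\}^k$ with the following property. For arbitrarily correlated $(A,B,U,V,W)$, let $T\equiv(A,F(A,B))$ and
$$\xi\equiv\min\{h_k(T|W),h_k(B|W)\}-h_k(T|U,W)-h_k(B|V,W)-\iota(U;V|W).$$
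Then $E[2^\xi]\le5d^3$.

*Proof.* First, we choose $F$. Let $\mathcal G$ be the set of all pairs $((x,F(x,y)),y)$. For $\mathcal T\subset\{0,1\}^{a+k}$ and $\mathcal B\subset\{0,1\}^b$, let $e(\mathcal T,\mathcal B)\equiv|\mathcal G\cap(\mathcal T\times\mathcal B)|$.

When $F$ is uniformly random, $e(\mathcal T,\mathcal B)$ is a sum of independent indicators with total mean $\theta=2^{-k}|\mathcal T||\mathcal B|$. Hence $E[2^{e(\mathcal T,\mathcal B)}]\le\exp(\theta)\le2^{2\theta}$. By Markov's inequality, the bound
$$e(\mathcal T,\mathcal B)\le2^{1-k}|\mathcal T||\mathcal B|+(d+2)(|\mathcal T|+|\mathcal B|)\tag{10}$$
fails with probability at most $2^{-(d+2)(|\mathcal T|+|\mathcal B|)}$. There are at most $2^{d(u+v)}$ pairs of sets of sizes $u$ and $v$, and $\sum_{u,v\ge1}4^{-u-v}<1$. So we can fix an $F$ that satisfies (10) for all $\mathcal T$ and $\mathcal B$.

Next, let $p$ and $q$ be distributions on $\{0,1\}^{a+k}$ and $\{0,1\}^b$. Order the first alphabet by decreasing probability, and let $\mathcal T_u$ consist of the elements with rank in $[2^u,2^{u+1})$, where $0\le u<d$. Then $|\mathcal T_u|\le2^u$, and $p\le2^{-u}$ on $\mathcal T_u$. Define $\mathcal B_v$ from $q$ in the same way. From (10),
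$$
\begin{aligned}
&\sum_{(t,y)\in\mathcal G}\min\{2^kp(t)q(y),p(t),q(y)\}\\
&\quad\le\sum_{u,v}\bigl[2^{1-k+u+v}+(d+2)(2^u+2^v)\bigr]\min\{2^{k-u-v},2^{-u},2^{-v}\}\\
&\quad\le d^2(2d+6)\le4d^3.
\end{aligned}\tag{11}
$$

Finally, we bound $E[2^\xi]$. By conditioning, we may assume that $W$ is constant. On the event that $h(T|U)\ge k$ or $h(B|V)\ge k$, we have $\xi\le-\iota(U;V)$. This event therefore contributes at most 1. On its complement,
$$2^\xi=\frac{\mu(U,T)\,\mu(V,B)}{\mu(U,V)}\min\Bigl\{2^k,\frac1{\mu(T)},\frac1{\mu(B)}\Bigr\}.$$
Since $(T,B)\in\mathcal G$ and $\mu(u,v,t,y)\le\mu(u,v)$, the complement contributes at most
$$\sum_{(t,y)\in\mathcal G}\sum_{u,v}\mu(u,t)\mu(v,y)\min\Bigl\{2^k,\frac1{\mu(t)},\frac1{\mu(y)}\Bigr\}.$$
Summing over $u$ and $v$ gives the left side of (11) for the distributions of $T$ and $B$. ∎

Below, $F$ always denotes a function from Lemma 2 with the appropriate lengths, which are polynomial in $n$. We then have
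$$\min\{h_k(T|W),h_k(B|W)\}\lesssim h_k(T|U,W)+h_k(B|V,W)+\iota(U;V|W).\tag{12}$$
By (1), the larger of the two terms in the minimum is at most $h_k(A,B|W)$. Taking expectations gives
$$
\begin{aligned}
&H_k(T|W)+H_k(B|W)-H_k(A,B|W)\\
&\quad\le H_k(T|U,W)+H_k(B|V,W)+I(U;V|W)+O(\log n).
\end{aligned}\tag{13}
$$
If $A$ and $B$ are conditionally independent given $W$, then (1) and (12) with $(U,V)=(A,B)$ give
$$\min\{h_k(A|W),h_k(B|W)\}\lesssim h_k(F(A,B)|A,W).\tag{14}$$

### C. Construction of Codes

All our codes group $n$ channel uses into a block. Each message $s$ is carried by its own block symbol $\Xi_s$. These symbols are independent and uniform, and each has an independent random codebook over many blocks. A decoder recovers each required message separately and treats the others as noise. The usual random coding argument [19] achieves all rates with
$$R_s<\frac1n\min_{j:s\in\mathcal D_j}I(\Xi_s;Y_j^n).$$

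If $T$ is held fixed during a block, its $n$ sketches of $k$ bits form one sketch of $nk$ bits. Let $A$ be uniform on $nk$ bits and $T=(A,F(A,B))$. Since $H_{nk}(A)=H_{nk}(T)=nk$ and $H(T|A)\le k$, (7) gives
$$I(A;[A]_{nk})\ge nk-1,\qquad I(A;[T]_{nk})\ge(n-1)k-1.\tag{15}$$
This is the source of the gain. The value of $F$ can fill a single sketch, but under repetition it occupies only $k$ of the $nk$ bits.

### D. Necessary and Sufficient Conditions for Membership in $\mathcal R$

Our upper bounds on $\mathcal R$ are linear, so it suffices to prove them for vectors satisfying (3)–(5). Number the decoders, and let $\mathcal E_l\equiv\mathcal D_1\cup\dots\cup\mathcal D_l$ and $\mathcal E_0\equiv\emptyset$. For $i\in\mathcal I$, let
$$O_i\equiv(Z_{\mathcal S\setminus\mathcal S_i},X_{\mathcal I\setminus\{i\}}).$$
The conditional distribution of $(Z_{\mathcal S_i},X_i)$ given $O_i$ depends only on $Z_{\mathcal S_0}$. In particular, we may replace $Z_{\mathcal S_0}$ by $O_i$ in (4).

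**Lemma 3.** Conditions (3)–(5) imply that (3) holds for every $\mathcal P\subset\mathcal S$, and that
$$R(\mathcal E_l)\le\sum_{j<l}I(X;Y_j)+I(X;Y_l|Z_{\mathcal E_{l-1}}).\tag{16}$$
For a fixed $i\in\mathcal I$, let $\mathcal P_j\equiv\mathcal S_i\cap(\mathcal E_j\setminus\mathcal E_{j-1})$, $U_j\equiv Z_{\mathcal P_j}$, and $V_j\equiv Z_{\mathcal E_j\setminus\mathcal P_j}$. Then
$$R(\mathcal S_i\cap\mathcal E_l)\le\sum_{j<l}I(X;Y_j)+I(U_l;Y_l|V_l)-I(U_l;X_{\mathcal I\setminus\{i\}}|V_l).\tag{17}$$

*Proof.* Conditional independence gives
$$H(Z_{\mathcal P})\ge H(Z_{\mathcal P\cap\mathcal S_0})+\sum_{i\in\mathcal I}H(Z_{\mathcal P\cap\mathcal S_i}|Z_{\mathcal S_0}),$$
which proves the first claim. From (5), we have $r(\mathcal E_j\setminus\mathcal E_{j-1})\ge H(Z_{\mathcal E_j}|Y_j,Z_{\mathcal E_{j-1}})$. Subtracting these bounds from (3) for $\mathcal E_l$ gives $R(\mathcal E_l)\le\sum_{j\le l}I(Z_{\mathcal E_j};Y_j|Z_{\mathcal E_{j-1}})$. Data processing yields (16).

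Since $V_j$ is a function of $(U_1,\dots,U_{j-1},O_i)$, (4) gives
$$R(\mathcal S_i\cap\mathcal E_l)+r(\mathcal S_i\cap\mathcal E_l)\le H(U_1,\dots,U_l|O_i)\le\sum_{j\le l}H(U_j|V_j,X_{\mathcal I\setminus\{i\}}).$$
From (5), $r(\mathcal P_j)\ge H(U_j|V_j,Y_j)$. We obtain (17) by subtracting these bounds and bounding each term with $j<l$ by $I(X;Y_j)$. ∎

For the lower bounds, write $(i,D)\preceq(i',D')$ if $i\in\{0,i'\}$ and $D\supset D'$. A *lower* subset of a set of indexes is one that is closed downward within that set, and an *upper* subset is one that is closed upward. The next lemma, proved in Appendix B, says that $\mathcal R$ contains superposition coding with rate splitting.

**Lemma 4.** Let $(G_s)_{s\in\mathcal S}$ be independent, and let each $X_i$ be a function of $G_{\mathcal S_0\cup\mathcal S_i}$. Assume that $R,R'\ge0$ satisfy

- $R(\mathcal P)\le R'(\mathcal P)$ for every $i\in\{0\}\cup\mathcal I$ and every lower subset $\mathcal P$ of $\mathcal S_i$;
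- $R'(\mathcal P)\le I(G_{\mathcal P};Y_j|G_{\mathcal D_j\setminus\mathcal P})$ for every $j$ and every upper subset $\mathcal P$ of $\mathcal D_j$.

Then $R\in\mathcal R$.

To apply this lemma to a vector $R\in\mathcal C$, we start from a reliable code of large length $N$ with messages $M_s$. By fixing their private randomness, we may assume that the encoders are deterministic. Let $\tau$ be a uniform time index, and let $(X,Y_j)$ be the symbols at time $\tau$.

We omit the vanishing terms in Fano's inequality. They are absorbed by replacing $R$ with $(1-\varepsilon)R$, which is harmless because $\mathcal R$ is closed.

## VI. Proof of Theorem 1 and Corollary 2

### A. Construction of the Channel

Number the terminals as in Definition 2, and let $k_l\equiv n^{2l-1}$. For $l\le L$, the input $X_l$ has $nk_l$ bits. All other inputs are constant. Define
$$B_l\equiv(X_{l+1},\dots,X_L),\qquad T_l\equiv(X_l,F(X_l,B_l))\quad(l<L),\qquad T_L\equiv X_L,$$
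where the function in $T_l$ has $k_l$ output bits. The outputs are
$$Y_l\equiv([T_l]_{k_l},X_1,\dots,X_{l-1})\qquad(l\le L).$$
Every other decoder observes $X$.

Let $X_l$ carry message $s_l$, and hold all inputs fixed during a block. By (15), Decoder $l$ obtains at least $(n-1)k_l-1$ bits about $X_l$ per block. Decoders $1,\dots,l-1$ do not require $s_l$, and all remaining decoders observe $X_l$. Hence the rates $R_{s_l}=(1-2/n)k_l$ are simultaneously achievable.

### B. Proof of (6)

The vector $(X_1,\dots,X_{l-1})$ has at most $2k_l/n$ bits, and $\sum_{j<l}I(X;Y_j)=O(k_l/n)$.

For each $l<L$, let $(U_l,V_l)$ be the pair that appears in (17) when $i=l$. Let $V_L\equiv Z_{\mathcal E_{L-1}}$. Then $V_{l-1}$ is a function of $V_l$ for $2\le l\le L$. Define
$$\phi_0\equiv1,\qquad\phi_l\equiv\frac{H_{k_l}(B_l|V_l)}{k_l}\quad(1\le l<L),\qquad\phi_L\equiv0.$$
For all $l\le L$ we have
$$H_{k_l}(B_{l-1}|V_l)\le k_l\phi_{l-1}+O(\log n).\tag{18}$$
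This is trivial for $l=1$. For $l\ge2$ it follows from (2) and the monotonicity of $H_k/k$.

For $l<L$, we have
$$
\begin{aligned}
R_{s_l}&\le I(U_l;Y_l|V_l)-I(U_l;B_l|V_l)+O(k_l/n)\\
&\le H_{k_l}(T_l|V_l)-H_{k_l}(T_l|U_l,V_l)-I(U_l;B_l|V_l)+O(k_l/n)\\
&\le H_{k_l}(B_{l-1}|V_l)-H_{k_l}(B_l|V_l)+O(k_l/n+\log n).
\end{aligned}
$$
The first inequality uses (17), and the second uses (8). The third uses (13) with $(A,B,U,V,W)=(X_l,B_l,U_l,B_l,V_l)$.

For $l=L$, (16) and (7) give
$$R_{s_L}\le H_{k_L}(B_{L-1}|V_L)+O(k_L/n).$$
Combining these bounds with (18) and $k_l\ge n$, we obtain
$$\frac{R_{s_l}}{k_l}\le\phi_{l-1}-\phi_l+O\Bigl(\frac{\log n}n\Bigr)\qquad(1\le l\le L).$$
The sum telescopes, and (6) follows for large $n$. Hence $\rho(\mathcal A)L(1-\varepsilon)\le1+\varepsilon$ for every $\varepsilon$, which proves part 2.

### C. Proof of the Lower Bound

Let $R\in\mathcal C$ vanish outside $\mathcal A$, and take a code as in Section V-D. The inputs are conditionally independent given $V\equiv(M_{\mathcal S_0},\tau)$. For every $j$ and $\mathcal I'\subset\mathcal I$, Fano's inequality and memorylessness give
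$$R(\mathcal D_j)\le I(X;Y_j),\qquad\sum_{i\in\mathcal I'}R(\mathcal D_j\cap\mathcal S_i)\le I(X;Y_j|X_{\mathcal I\setminus\mathcal I'},V).\tag{19}$$
By the functional representation lemma [19], we may write $X_i=f_i(V,\Delta_i)$, where $V$ and the $\Delta_i$ are independent.

Divide the decoders with nonempty $\mathcal A\cap\mathcal D_j$ into classes $\mathcal J_1,\dots,\mathcal J_m$ according to this set. For each class $c$, take an independent copy $(V^c,(\Delta_i^c)_i)$. Place $V^c$ in $G_{(0,\mathcal J_c)}$ and $\Delta_i^c$ in $G_{(i,\mathcal J_c)}$. Append to $G_{(0,\mathcal J)}$ an independent variable $Q$ that is uniform on $\{1,\dots,m\}$. Let all remaining $G_s$ be constant, and transmit $X_i=f_i(V^Q,\Delta_i^Q)$.

Let $j\in\mathcal J_c$, and let $\mathcal P$ be an upper subset of $\mathcal D_j$. Since $Q$ is part of $G_{\mathcal P}$ or of $G_{\mathcal D_j\setminus\mathcal P}$, we have
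$$I(G_{\mathcal P};Y_j|G_{\mathcal D_j\setminus\mathcal P})\ge\frac1mI(G_{\mathcal P};Y_j|G_{\mathcal D_j\setminus\mathcal P},Q=c).$$
We claim that the last mutual information is at least $R(\mathcal P)$.

- If $(0,\mathcal J_c)\in\mathcal P$, then $\mathcal P$ contains every $(i,\mathcal J_c)$. The mutual information equals the first one in (19).
- Otherwise it equals the second one in (19), with $\mathcal I'\equiv\{i:(i,\mathcal J_c)\in\mathcal P\}$. Every $(i,D)\in\mathcal P\cap\mathcal A$ has $D\supset\mathcal J_c$, so its owner belongs to $\mathcal I'$.

This proves the claim. For a decoder in no class, $R(\mathcal D_j)=0$. Lemma 4, with both vectors equal to $R/m$, now gives $R/m\in\mathcal R$. ∎

### D. Proof of Corollary 2

We always have $m\le K$, and the messages $(l,\{l\})$ form a staircase. This proves the first claim.

For the second, choose $\mathcal A$ uniformly at random and look for $s_K,s_{K-1},\dots,s_1$ in this order. At step $t=0,\dots,K-1$, the candidates are the indexes whose owner is an unused encoder and whose least decoder is $K-t$. There are $(K-t)2^t\ge K$ of them, and none has been examined before. Thus each step fails with probability at most $2^{-K}$. ∎

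## VII. Proof of Theorem 3 and Corollary 4

If every two elements of $\mathcal A'$ share their owner or their destination, then all of them share the owner or all of them share the destination. Hence the four cases are exhaustive.

### A. Cases 1 and 3

In Case 1, let $(i,D)$ and $(i',D')$ be the two elements. We can order them so that $i\ne0$ and $D\not\subset D'$. This is clear when both owners are nonzero. When $i'=0$, the set $D'$ is a singleton, so again $D\not\subset D'$. The two elements then form a staircase, and Theorem 1 gives $\rho(\mathcal A)=1/2$.

Case 3 is part 1 of Theorem 1 with $m=1$.

### B. Case 2: Lower Bound

Let $R\in\mathcal C$ vanish outside $\mathcal A$. Write $M_0,M_1,M_2$ for the messages $i0,i1,i2$, and $R_0,R_1,R_2$ for their rates. Let $\Sigma\equiv R_0+R_1+R_2$. If $i\ne0$, let $M_*$ and $R_*$ denote message $00$ and its rate. If $i=0$, let $M_*$ be constant and $R_*\equiv0$.

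For a code as in Section V-D, define
$$V\equiv(M_*,\tau),\qquad W_j\equiv(V,M_0,M_j,Y_j^{\tau-1},Y_{j',\tau+1}^N).$$
With $M\equiv(M_*,M_0,M_j)$, Fano's inequality and the chain rule give
$$
\begin{aligned}
R_0+R_j&\le I(W_j;Y_j|V)-\frac1N\sum_tI(Y_{j',t+1}^N;Y_{j,t}|M,Y_j^{t-1}),\\
R_{j'}&\le I(X;Y_{j'}|W_j)+\frac1N\sum_tI(Y_j^{t-1};Y_{j',t}|M,Y_{j',t+1}^N).
\end{aligned}
$$
The two sums are equal by the Csiszár sum identity [19]. Therefore
$$R_0+R_j\le I(W_j;Y_j|V),\qquad\Sigma\le I(W_j;Y_j|V)+I(X;Y_{j'}|W_j).\tag{20}$$
The same argument proves (20) with $R_*$ added on the left and $I(W_j;Y_j|V)$ replaced by $I(W_j;Y_j)$.

Let $Q$ be independent of $V$ and equal $j$ with probability $\pi_j\equiv R_{j'}/(R_1+R_2)$. If $R_1=R_2=0$, take $\pi_j\equiv1/2$. Place $(V,Q)$ in $G_{00}$. When $Q=j$, generate $W_j$ from $V$ using randomness in $G_{i0}$, and then generate $X$ from $W_j$ using randomness in $G_{ij'}$. Let all other $G_s$ be constant. If $i\ne0$, the inputs other than $X_i$ are functions of $V$, so Lemma 4 permits this construction.

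An upper subset of $\mathcal D_j$ meets the chain $00\preceq i0\preceq ij$ in a final segment. For the segments starting at $ij$, $i0$, and $00$, the mutual information in Lemma 4 is at least, respectively,
$$
\begin{aligned}
p_j&\equiv\pi_{j'}I(X;Y_j|W_{j'}),\\
c_j&\equiv\pi_jI(W_j;Y_j|V)+\pi_{j'}I(X;Y_j|V),\\
c_j^*&\equiv\pi_jI(W_j;Y_j)+\pi_{j'}I(X;Y_j).
\end{aligned}
$$
Let $\rho\equiv1$ if $R_1R_2=0$, and $\rho\equiv3/4$ otherwise. Since $R_1R_2\le(R_1+R_2)^2/4$, we have $\pi_{j'}R_{j'}\le(1-\rho)\Sigma$. From (20) and data processing,
$$c_j\ge R_0+R_j,\qquad c_j+p_{j'}\ge\Sigma-\pi_{j'}R_{j'}\ge\rho\Sigma.$$
The same bounds hold for $c_j^*-R_*$ in place of $c_j$.

Set $R'_{ij}\equiv\min\{\rho R_j,p_j\}$ and $R'_{i0}\equiv\rho\Sigma-R'_{i1}-R'_{i2}$. Let $R'$ agree with $\rho R$ in all other coordinates. Then
$$R'_{i0}+R'_{ij}=\max\{\rho(R_0+R_j),\ \rho\Sigma-p_{j'}\}\le\min\{c_j,\ c_j^*-R_*\}.$$
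Thus $(\rho R,R')$ satisfies the second condition of Lemma 4. It satisfies the first because rate has only been moved to $i0$, the least element of $\mathcal S_i$. Hence $\rho R\in\mathcal R$.

### C. Case 2: Upper Bound

Assume that $i1,i2\in\mathcal A$. One encoder that knows both messages has input $(A,B)$, where each part has $n^2$ bits. The other inputs are constant. Let $T\equiv(A,F(A,B))$, where $F$ has $n$ output bits, and let
$$Y_1\equiv[T]_n,\qquad Y_2\equiv[B]_n.$$
By (15), the rates $R_{i1}=R_{i2}=n-2$ are achievable.

For $R$ satisfying (3)–(5), let $U\equiv Z_{\mathcal D_1}$, $V\equiv Z_{\mathcal D_2}$, $W\equiv Z_{\mathcal D_1\cap\mathcal D_2}$, and
$$\Lambda\equiv H_n(T|U)+H_n(B|V)+I(U;V|W)\ge0.$$
Apply (3) to $\mathcal S$, and (5) to $\mathcal D_1$ and $\mathcal D_2\setminus\mathcal D_1$. Together with (8) and (9), this gives
$$
\begin{aligned}
R(\mathcal S)&\le H(U,V)-H(U|Y_1)-H(V|Y_2,W)\\
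&=I(U;Y_1)+I(V;Y_2|W)-I(U;V|W)\\
&\le n+H_n(B|W)-\Lambda+3.
\end{aligned}
$$
Exchanging the decoders gives $R(\mathcal S)\le n+H_n(T|W)-\Lambda+3$. From (13),
$$H_n(T|W)+H_n(B|W)\le n+\Lambda+O(\log n).$$
Adding the three bounds yields $2R(\mathcal S)\le3n+O(\log n)$. Hence $\rho(\mathcal A)\le3/4$.

### D. Case 4: Lower Bound

Let $R\in\mathcal C$ vanish outside $\mathcal A$. By Case 3, the vector obtained by setting $R_{00}$ to zero belongs to $\mathcal R$. By Case 2, so does each of the $q$ vectors that retain only $R_{00}$ and one other rate. Give the first vector weight $(q-1)/(2q-1)$ and each of the others weight $1/(2q-1)$. This convex combination equals $qR/(2q-1)$.

### E. Case 4: Construction of the Channel

By symmetry, assume that $j=2$ and that $\mathcal A$ contains the messages $i2$ for $i=1,\dots,K$. The number $K\ge1$ is chosen later. Fix $\alpha\in(0,1)$ and $\beta\in[0,1]$, and let $\gamma\equiv\alpha+\beta$.

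For $i\le K$, Encoder $i$ supplies $P_i\equiv(A_i,B_i)$, where $A_i$ has $\lceil\alpha n^2\rceil$ bits and $B_i$ has $\lceil\beta n^2\rceil$ bits. In addition, Encoders 1 and 2 each propose a value of $(B_0,C)$, where $B_0$ has $n^3$ bits and $C$ has $n$ bits. The channel uses the proposed value if the two proposals agree, and zero otherwise. There are no other inputs.

With every $F$ having $n$ output bits, define
$$T'\equiv\Bigl(\sum_{i=1}^KA_i,\ \bigl(F(P_l,P_i)\bigr)_{l\ne i}\Bigr),\qquad T\equiv(T',F(T',B_0)),$$
where $i$ and $l$ range over $1,\dots,K$. Decoder 1 observes
$$Y_1\equiv(\Gamma,\Gamma T+C),$$
where $\Gamma$ is a fresh uniform matrix with $n$ rows. Decoder 2 observes $C$ and $[B_0]_{n^2}$. For each $i\le K$, it also observes $[A_i]_n$ with probability $\alpha$ and $[B_i]_n$ with probability $\beta$. These erasures are independent and are visible to the decoder.

Hold $P_1,\dots,P_K$ and $B_0$ fixed during a block. Let $P_i$ carry message $i2$, let $B_0$ carry message $02$, and let the $n$ values of $C$ carry message $00$. The vector $T$ has $\alpha n^2+O(n)$ bits, so
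$$I(C^n;Y_1^n)\ge(1-\alpha)n^2-O(n).$$
By (7), Decoder 2 obtains at least $n^3-1$ bits about $B_0$. It receives a binomial number $\nu$ of sketches of $A_i$, and so obtains at least
$$E[\min\{\nu n,\alpha n^2\}]-1=\alpha n^2-O(n^{3/2})$$
bits about $A_i$. The same holds for $B_i$ with $\beta$ in place of $\alpha$. Therefore the following rates are simultaneously achievable:
$$R_{00}=(1-\alpha-o(1))n,\qquad R_{02}=(1-o(1))n^2,\qquad R_{i2}=(\gamma-o(1))n.\tag{21}$$

### F. Case 4: Upper Bound

**Lemma 5.** Fix $\omega_0\ge0$ and $\omega\ge1$, and let
$$\Omega\equiv\max\{\omega_0+K\omega\gamma,\ \ 1+\omega_0+\omega\beta,\ \ 1-\alpha+\omega\gamma,\ \ 1+K(\omega-1)\gamma\}.$$
For the above channel, every $R\in\mathcal R$ satisfies
$$R_{00}+\frac{\omega_0}nR_{02}+\omega\sum_{i=1}^KR_{i2}\le\Omega n+O(\log n).\tag{22}$$

*Proof.* Let $S\equiv Z_{\mathcal S_0}$, $V\equiv Z_{\mathcal S_0\cap\mathcal D_1}$, $U_i\equiv Z_{\mathcal S_i\cap\mathcal D_1}$, and $U\equiv(U_i)_{i\in\mathcal I}$.

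Given a value of $S$, the two proposals are independent, with some distributions $\mu_1$ and $\mu_2$. Let $\delta$ be the probability that they disagree. The entropy of $(B_0,C)$ is then at most
$$\sum_x\mu_1(x)\mu_2(x)\log\frac1{\mu_1(x)\mu_2(x)}+\delta\log\frac1\delta\le3\max_{0<t\le1}t\log\frac1t<2.$$
Hence
$$H(B_0,C|S)\le2.\tag{23}$$
Define the following random variables with values in $[0,n]$:
$$
\begin{gathered}
a_i\equiv h_n(A_i|S),\qquad a_i'\equiv h_n(A_i|S,U_i),\\
p_i\equiv h_n(P_i|S),\qquad p_i'\equiv h_n(P_i|S,U_i),\qquad p_0\equiv h_n(B_0|V).
\end{gathered}
$$
Also let $\lambda\equiv h_n(T|U,V)+\iota(U;S|V)$.

*Step 1: bounds on the rates.* Let $b_i\equiv H(U_i|S)-r(\mathcal S_i\cap\mathcal D_1)$, which is nonnegative by (4). Apply (3) to $\mathcal S_0\cap\mathcal D_1$ and (5) to $\mathcal D_1$, and then use (9). We obtain
$$
\begin{aligned}
R_{00}+\sum_{i\in\mathcal I}b_i&\le H(V)+H(U|S)-H(U,V|Y_1)\\
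&=I(U,V;Y_1)-I(U;S|V)\le n-E[\lambda]+1.
\end{aligned}\tag{24}
$$
For $i\le K$, applying (4) and (5) to $\mathcal S_i\cap\mathcal D_2$ gives
$$R_{i2}\le I(X;Y_2|O_i)\le E[\alpha a_i+\beta p_i]+O(1).\tag{25}$$
Applying (4) to $\mathcal S_i$ and (5) to $\mathcal S_i\setminus\mathcal D_1$ gives
$$R_{i2}-b_i\le I(X;Y_2|U_i,O_i)\le E[\alpha a_i'+\beta p_i']+O(1).\tag{26}$$
The last inequalities in (25) and (26) bound the components of $Y_2$ separately, which is valid because they are conditionally independent given $X$. We use (7) and (1) for the sketches of $A_i$ and $B_i$, and (23) for $C$ and the sketch of $B_0$. The other $P_l$ are functions of $O_i$ and contribute nothing.

Finally, (16) and (7) give
$$R_{02}\le H_{n^2}(B_0|V)+O(n)\le nE[p_0]+O(n).\tag{27}$$

*Step 2: lower bounds on $\lambda$.* Let $i$ and $l$ denote distinct elements of $\{1,\dots,K\}$. Since $(U,V)$ is a function of $(U_i,O_i)$, (2) gives
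$$h_n(T|U_i,O_i)\lesssim\lambda.$$
Given $O_i$, the vector $T$ determines both $A_i$ and $F(P_l,P_i)$. By (1) and conditional independence, the left side is therefore at least $a_i'$, and also at least $h_n(F(P_l,P_i)|P_l,S,U_i)$. Applying (14) with $W=(S,U_i)$, we obtain
$$a_i'\lesssim\lambda,\qquad\min\{p_i',p_l\}\lesssim\lambda.\tag{28}$$

The same argument without $U_i$ shows that $a_i\lesssim h_n(T|V)$ and $\min\{p_i,p_l\}\lesssim h_n(T|V)$. Now apply (12) with $(T',B_0,U,S,V)$ in the roles of $(A,B,U,V,W)$. Together with (23), this gives $\min\{h_n(T|V),p_0\}\lesssim\lambda$. Hence
$$\min\{p_0,a_i\}\lesssim\lambda,\qquad\min\{p_0,p_i,p_l\}\lesssim\lambda.\tag{29}$$

By (1), $a_i\le p_i$. By (2), we may replace $p_i'$ with $\min\{p_i',p_i\}$ at a cost of $O(\log n)$ in (26). After this replacement, let $\lambda^*$ be the maximum of all left sides in (28) and (29). Then $0\le\lambda^*\le n$ and $\lambda^*\lesssim\lambda$.

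*Step 3: combining the bounds.* Add (24), the bounds (26), $\omega-1$ times the bounds (25), and $\omega_0/n$ times (27). The left side of (22) is then at most $E[\Theta]+O(\log n)$, where
$$\Theta\equiv n-\lambda^*+\omega_0p_0+\sum_{i=1}^K\bigl[\alpha a_i'+\beta p_i'+(\omega-1)(\alpha a_i+\beta p_i)\bigr].$$
We show that $\Theta\le\Omega n$ at every sample point. Every $v\in[0,n]$ equals $\int_0^n\mathbf 1\{v>t\}\,dt$, and thresholding commutes with minima and maxima. It therefore suffices to replace $n$ by 1 and assume that all variables take values in $\{0,1\}$. Note that $\lambda^*=0$ forces all $a_i'$ to vanish. There are four possibilities.

- If $\lambda^*=1$, then $\Theta\le\omega_0+K\omega\gamma$.
- If $\lambda^*=0$ and $p_0=1$, then all $a_i$ vanish and at most one of $p_1,\dots,p_K$ is 1. Hence $\Theta\le1+\omega_0+\omega\beta$.
- If $\lambda^*=p_0=0$ and some $p_i'=1$, then $p_l=p_l'=a_l=0$ for all $l\ne i$. Hence $\Theta\le1+\beta+(\omega-1)\gamma=1-\alpha+\omega\gamma$.
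- If $\lambda^*=p_0=0$ and all $p_i'$ vanish, then $\Theta\le1+K(\omega-1)\gamma$.

These are the four terms of $\Omega$. ∎

We compare (21) with (22), taking $R_{02}=\omega_0=0$ when $02\notin\mathcal A$. Letting $n\to\infty$ gives
$$\rho(\mathcal A)\le\frac{\Omega}{1-\alpha+\omega_0+K\omega\gamma}.\tag{30}$$
It remains to choose the parameters.

- If $02\notin\mathcal A$, take $K=q$, $\alpha=1/q$, $\beta=\omega_0=0$, and $\omega=1$. Then $\Omega=1$, and the bound (30) equals $q/(2q-1)$.
- If $02\in\mathcal A$ and $q=2$, take $K=1$, $\beta=0$, $\omega_0=1$, and $\omega=1/\alpha$. Then $\Omega=2$, and the bound equals $2/(3-\alpha)$. Let $\alpha\to0$.
- If $02\in\mathcal A$ and $q\ge3$, take $K=2$, $\omega=\sqrt2$, and
$$(\alpha,\beta,\omega_0)=\frac{(\sqrt2,\ 1,\ 2-\sqrt2)}{4+\sqrt2}.$$
All four terms of $\Omega$ equal $(6+\sqrt2)/(4+\sqrt2)$, and the denominator of (30) equals $(10+\sqrt2)/(4+\sqrt2)$.

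This completes the proof of Theorem 3. ∎

### G. Proof of Corollary 4

Among the subsets of the eight indexes other than $00$, nine have at most one element. Among the larger subsets, nine have a constant owner and nine have a constant destination. Thus $2\cdot27-1=53$ nonempty message sets lie outside Case 1, and the other 458 lie in it.

Five of the 27 subsets contain a pair $\{i1,i2\}$, which gives ten message sets. Case 4 contains six sets with $q=2$ and two with $q=3$. The remaining 35 sets have $\rho=1$. ∎

## VIII. Concluding Remarks

The auxiliary messages of the super-problem do not improve the worst-case guarantee for interference channels beyond that of time sharing. The codes that exhibit the loss only repeat inputs and treat interference as noise. Since the rates in our examples grow with $n$, the additive gap to capacity is also unbounded in every case where we have shown $\rho<1$.

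We leave the following questions open.

1. What is $\rho(\{00,01,11,21\})$? Apart from its mirror image, this is the only undetermined entry of Corollary 4. It is strictly smaller than the value for any of its proper subsets.
2. For three or more decoders, what is $\rho(\mathcal A)$ when the two bounds of Theorem 1 differ?
3. How large must the alphabets be for the loss to come within $\varepsilon$ of the worst case?

## Appendix

### A. Proof of Lemma 1

It suffices to show that, for any $W$ such that $\Gamma$ is independent of $(T,C,W)$,
$$H(\Gamma T+C|\Gamma,W)\ge H_k(T|W)-1,\qquad H(\Gamma T|\Gamma,W)\le H_k(T|W)+1.$$
By conditioning, we may assume that $W$ is constant. Let $\nu_\Gamma$ be the distribution of $\Gamma T+C$ given $\Gamma$.

For $t'\ne t$, the vector $\Gamma(t-t')$ is uniform. Hence, for every fixed $(t,c)$,
$$E_\Gamma[\nu_\Gamma(\Gamma t+c)]\le\mu(t)+2^{-k}.$$
Jensen's inequality gives
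$$H(\Gamma T+C|\Gamma)\ge E[-\log(\mu(T)+2^{-k})]\ge H_k(T)-1.$$

For the second bound, let $C=0$. Entropy is at most the cross entropy with respect to the distribution $(\nu_\Gamma+2^{-k})/2$, and $\nu_\Gamma(\Gamma t)\ge\mu(t)$. Therefore
$$H(\Gamma T|\Gamma)\le1+E[-\log(\mu(T)+2^{-k})]\le H_k(T)+1.\qquad∎$$

### B. Proof of Lemma 4

Append independent unused bits to each $G_s$ so that $H(G_s)\ge R_s'$. Define
$$Z_s\equiv(G_{s'})_{s'\preceq s},\qquad r_s\equiv H(G_s)-R_s'\ge0.$$
The variables $Z_{\mathcal S_0}$ and $G_{\mathcal S_0}$ determine each other, so the conditional independence required in Section III holds.

Let $\mathcal P\subset\mathcal S_i$, and let $\mathcal P'$ be the smallest lower subset of $\mathcal S_i$ that contains it. Then
$$R(\mathcal P)+r(\mathcal P)\le R'(\mathcal P')+r(\mathcal P')=H(G_{\mathcal P'}).$$
The variable $Z_{\mathcal P}$ determines $G_{\mathcal P'}$, which is independent of $Z_{\mathcal S_0}$ when $i\ne0$. This proves (3) and (4).

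Now let $\mathcal P\subset\mathcal D_j$. Let $\mathcal P'$ consist of all $s\in\mathcal D_j$ such that $s\preceq s'$ holds for no $s'\in\mathcal D_j\setminus\mathcal P$. Then $\mathcal P'\subset\mathcal P$, and $\mathcal P'$ is an upper subset of $\mathcal D_j$. Since $\mathcal D_j$ is a lower subset of $\mathcal S$, the variables $Z_{\mathcal D_j}$ and $G_{\mathcal D_j}$ determine each other. So do $Z_{\mathcal D_j\setminus\mathcal P}$ and $G_{\mathcal D_j\setminus\mathcal P'}$. Hence
$$H(Z_{\mathcal P}|Y_j,Z_{\mathcal D_j\setminus\mathcal P})=H(G_{\mathcal P'})-I(G_{\mathcal P'};Y_j|G_{\mathcal D_j\setminus\mathcal P'})\le r(\mathcal P')\le r(\mathcal P),$$
which is (5). ∎

## References

[1] J. Muramatsu, "On the achievability of interference channel coding," arXiv:2201.10756, 2022.

[2] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inform. Theory*, vol. 27, no. 1, pp. 49–60, 1981.

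[3] J. Jiang, Y. Xin, and H. K. Garg, "Interference channels with common information," *IEEE Trans. Inform. Theory*, vol. 54, no. 1, pp. 171–187, 2008.

[4] J. Muramatsu, "Channel codes for relayless networks with general message access structure," arXiv:2206.00792, 2022.

[5] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of Han–Kobayashi achievable region for interference channels," *Proc. IEEE Int. Symp. Inform. Theory*, pp. 2416–2420, 2015; arXiv:1502.02589.

[6] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[7] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inform. Theory*, vol. 25, no. 3, pp. 306–311, 1979.

[8] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inform. Theory*, vol. 54, no. 8, pp. 3425–3441, 2008.

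[9] A. Padakandla and S. S. Pradhan, "Achievable rate region for three user discrete broadcast channel based on coset codes," arXiv:1207.3146, 2012.

[10] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, vol. 18, pp. 143–154, 1979.

[11] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inform. Theory*, vol. 41, no. 6, pp. 1915–1923, 1995.

[12] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, no. 2, pp. 230–261, 1988.

[13] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inform. Theory*, vol. 25, no. 2, pp. 219–221, 1979.

[14] J. Körner and K. Marton, "General broadcast channels with degraded message sets," *IEEE Trans. Inform. Theory*, vol. 23, no. 1, pp. 60–64, 1977.

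[15] C. Nair and A. El Gamal, "An outer bound to the capacity region of the broadcast channel," *IEEE Trans. Inform. Theory*, vol. 53, no. 1, pp. 350–355, 2007.

[16] B. Hajek and M. Pursley, "Evaluation of an achievable rate region for the broadcast channel," *IEEE Trans. Inform. Theory*, vol. 25, no. 1, pp. 36–46, 1979.

[17] R. Ahlswede, "The capacity region of a channel with two senders and two receivers," *Ann. Probab.*, vol. 2, no. 5, pp. 805–814, 1974.

[18] D. Slepian and J. K. Wolf, "A coding theorem for multiple access channels with correlated sources," *Bell Syst. Tech. J.*, vol. 52, no. 7, pp. 1037–1076, 1973.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.
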